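# Shallow Monotone Decision Trees from Short Reasons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monotone decision tree justifies each decision by two reasons, the lower and the upper corner of a leaf. We ask whether, conversely, short and mutually consistent reasons for the examples of a dataset can always be completed to a shallow monotone tree. We show that they can. If lower reasons mention at most $a$ attributes and upper reasons at most $b$, then depth $ab$ suffices for any number of examples, attributes and classes, and this bound is exact. The best bound we can derive from earlier work is exponential. We also obtain an induction algorithm that spends polynomial time per node and has depth $O(\delta^2\log m)$, where $m$ is the number of examples and $\delta$ is the optimal depth. The algorithms of Potharst, Bioch and Petter can be exponentially worse than optimal under every splitting rule.

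## 1 Introduction

In monotone classification both attributes and classes are ordered, and improving an attribute of an object may never lower its class. Decision trees for such problems were studied by Ben-David [3], whose method encourages monotonicity, and by Makino *et al.* [11], whose method enforces it for two classes. Potharst, Bioch and Petter [13] enforce it for any number of classes; see [15] for a survey. Their main device is *cornering*: the smallest and the largest point of a node are added to the dataset, with classes that keep the dataset monotone. To our knowledge, none of these methods comes with a bound on the depth of its tree in terms of the best possible depth.

Cornering leads from a tree to a consistent collection of corners. In this paper we ask whether one can go in the opposite direction. As an example, take the bank loan dataset of [13], in which income $X_1$, education $X_2$ and criminal record $X_3$ are graded 0, 1 or 2. Suppose that the bank has told each client why the loan was no lower and why it was no higher, as in Table 1. The two reasons are the corners of a box around the client. Such boxes may overlap, and they may leave most of the input space uncovered. If the reasons are short and do not contradict each other, is there a monotone policy that honours all of them and asks each new client only a few questions?

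| $X_1X_2X_3$ | loan | no lower, because | no higher, because | box |
|---|---|---|---|---|
| 001 | 0 | | $X_3\le1$ | [000, 221] |
| 002 | 1 | $X_3\ge2$ | $X_1\le0$ | [002, 022] |
| 112 | 2 | $X_1\ge1,\ X_3\ge2$ | $X_1\le1$ | [102, 122] |
| 202 | 2 | $X_1\ge1,\ X_3\ge2$ | $X_2\le0$ | [102, 202] |
| 212 | 3 | $X_1\ge2,\ X_2\ge1,\ X_3\ge2$ | | [212, 222] |

*Table 1: The bank loan dataset, with reasons*

Without monotonicity the answer is classical. For Boolean attributes, two classes and reasons of lengths $a$ and $b$, the argument of Blum and Impagliazzo [4], Hartmanis and Hemachandra [8] and Tardos [18] gives a tree of depth $ab$. However, it does not keep the uncovered points in order. To get a monotone tree one can use the set-pair method, as in Tuza [19], to discard all but $2^{O(a+b)}$ attributes, and then test all that remain. We know of no better general bound, and we have not found the question in the literature. We show that depth $ab$ suffices for monotone trees as well, so that in the worst case monotonicity costs nothing.

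The paper is organized as follows. Section 2 defines systems of reasons and a weighted version of them. Section 3 presents the new induction algorithm, proves the bound $ab$, and applies it to a problem on intersecting families of sets. Section 4 treats datasets that come without reasons and gives the guarantee in terms of the optimal depth. Section 5 shows that neither the algorithms of [13] nor a general method for repairing trees can give such results. Section 6 concludes.

## 2 Monotone Classification with Reasons

### 2.1 Datasets and Trees

We use the setting of [13]. The input space is $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ with $\mathcal X_i=\{0,\dots,n_i\}$, ordered coordinatewise. The classes are $0,\dots,k-1$. We write $[p,q]=\{z:p\le z\le q\}$ and $[n]=\{1,\dots,n\}$.

A *dataset* $\mathcal D=(D,\lambda)$ consists of a set $D\subseteq\mathcal X$ of $m$ examples and a class $\lambda(x)$ for each of them. A dataset, or a classification rule on $\mathcal X$, is *monotone* if $x\le y$ implies that the class of $x$ is at most the class of $y$. Every monotone dataset has a least and a greatest monotone extension to $\mathcal X$:

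$$\lambda_{\min}(z)=\max\{\lambda(x):x\in D,\ x\le z\},\qquad \lambda_{\max}(z)=\min\{\lambda(x):x\in D,\ x\ge z\}.$$

Here an empty maximum is $0$ and an empty minimum is $k-1$.

Our trees are the $n$-ary trees of [13]: a split on $X_i$ creates one child for each value of $X_i$. For Boolean attributes these are ordinary binary trees. Binary splits on larger domains are treated in Remark 3.2. We identify a node $T$ with the set of points that reach it, and write $I(T)$ for the set of attributes tested above it. All points of $T$ agree on $I(T)$. A tree $\mathcal T$ is monotone if its rule $\lambda_{\mathcal T}$ is monotone. Its *depth* is the largest number of splits on a path. We denote by $\delta(\mathcal D)$ the least depth of a monotone tree whose rule extends $\mathcal D$.

### 2.2 Cornerings

Throughout, $a$ and $b$ are positive integers.

**Definition 1** An *$(a,b)$-cornering* of $\mathcal D$ assigns to each $x\in D$ two points $p(x)\le x\le q(x)$ such that

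(i) $p(x)_i>0$ for at most $a$ indices $i$, and $q(x)_i<n_i$ for at most $b$ indices $i$;

(ii) $p(x)\not\le q(y)$ whenever $\lambda(x)>\lambda(y)$.

A rule *respects* the cornering if it equals $\lambda(x)$ on $[p(x),q(x)]$ for every $x\in D$.

Table 1 shows a $(3,1)$-cornering. Condition (ii) is clearly necessary if a monotone rule is to respect the boxes. The first lemma is the passage from trees to corners.

**Lemma 1** *Let $\mathcal T$ be a monotone tree of depth $d\ge 1$ that extends $\mathcal D$.*

(i) *The corners of the leaves that contain the examples form a $(d,d)$-cornering.*

(ii) *If $\lambda(x)>\lambda(y)$, then some attribute $i$ with $x_i>y_i$ is tested both on the path of $x$ and on the path of $y$.*

**Proof:** Part (i). Let $[p(x),q(x)]$ be the leaf of $x$. It restricts at most $d$ attributes. If $p(x)\le q(y)$, then $\lambda(x)=\lambda_{\mathcal T}(p(x))\le\lambda_{\mathcal T}(q(y))=\lambda(y)$.

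Part (ii). By part (i) there is an $i$ with $x_i\ge p(x)_i>q(y)_i\ge y_i$. Then $p(x)_i>0$ and $q(y)_i<n_i$, so both paths test $X_i$. □

### 2.3 Weightings

Our algorithm also works when a reason is spread thinly over many attributes. This freedom will be needed in Section 4.

**Definition 2** An *$(a,b)$-weighting* of $\mathcal D$ assigns to each $x\in D$ vectors $u_x,v_x\in\mathbb R_{\ge0}^n$ with $\sum_iu_x(i)\le a$ and $\sum_iv_x(i)\le b$, such that

$$\sum_{i:\,x_i>y_i}u_x(i)\,v_y(i)\ge1\qquad\text{whenever }\lambda(x)>\lambda(y).\tag{1}$$

Condition (1) is an ordered version of the expectational certificates of Gavinsky *et al.* [7], who used them to construct randomized trees with no monotonicity requirement.

**Lemma 2** *Given an $(a,b)$-cornering, let $\mathcal D'$ consist of all corners $p(x)$ and $q(x)$, labeled with $\lambda(x)$. Then $\mathcal D'$ is a well-defined dataset with an $(a,b)$-weighting, and each of its monotone extensions respects the cornering.*

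**Proof:** Let $\lambda(x)>\lambda(y)$, and choose $i$ with $p(x)_i>q(y)_i$. For every $z$ in the box of $x$ and $z'$ in the box of $y$ we have

$$z_i>z'_i,\qquad p(x)_i>0,\qquad q(y)_i<n_i.\tag{2}$$

Thus boxes of different classes are disjoint, and $\mathcal D'$ is well defined. For each corner $z$ choose one example $x$ from which it arises. Let $u_z$ be the indicator vector of $\{i:p(x)_i>0\}$ and $v_z$ that of $\{i:q(x)_i<n_i\}$. Then (2) gives (1). Finally, a monotone rule that equals $\lambda(x)$ at $p(x)$ and at $q(x)$ is constant between them. □

## 3 Induction of Monotone Decision Trees: the Packing Algorithm

We first define one particular monotone extension by means of linear inequalities. We then show how to grow a shallow tree for it. In Sections 3.1 and 3.2 we fix a dataset with an $(a,b)$-weighting, and put

$$M=a+\frac1{2b}.$$

### 3.1 The Packing Rule

The idea is to let the examples of class below $c$ object jointly to giving class $c$ to a point $z$. They succeed if they can distribute a mass $M$ among themselves in such a way that no single attribute of $z$ beats too much of it.

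**Definition 3** Let $z\in\mathcal X$, let $I\subseteq[n]$ and let $c$ be a class. The set $K(z,I,c)$ of *objections* consists of all $\mu:D\to\mathbb R_{\ge0}$ such that $\sum_y\mu(y)=M$, such that $\mu(y)=0$ whenever $\lambda(y)\ge c$, and such that

$$\sum_{y:\,y_i<z_i}\mu(y)\,v_y(i)\le1\qquad\text{for all }i\in I.\tag{3}$$

The *packing rule* is $\lambda^*(z)=\max\{c:K(z,[n],c)=\emptyset\}$.

The set $K(z,I,c)$ is compact and convex. It can only shrink when $z$ increases, when $I$ grows, or when $c$ decreases. It is empty for $c=0$. Hence $\lambda^*$ is well defined, and

$$\lambda^*(z)\ge c\iff K(z,[n],c)=\emptyset.\tag{4}$$

**Lemma 3** *The packing rule is a monotone extension of $\mathcal D$.*

**Proof:** Monotonicity follows from (4), since $K(z',[n],c)\subseteq K(z,[n],c)$ for $z\le z'$.

Let $x\in D$. If $c>\lambda(x)$, put the whole mass $M$ on $x$. For $z=x$ all sums in (3) vanish, so this is an objection. Hence $\lambda^*(x)\le\lambda(x)$.

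Now suppose that $\mu\in K(x,[n],\lambda(x))$. Every $y$ with $\mu(y)>0$ has $\lambda(y)<\lambda(x)$. By (1) and (3),

$$M\le\sum_y\mu(y)\sum_{i:\,x_i>y_i}u_x(i)v_y(i)=\sum_iu_x(i)\sum_{y:\,y_i<x_i}\mu(y)v_y(i)\le\sum_iu_x(i)\le a.$$

This contradicts $M>a$. So there is no such $\mu$, and $\lambda^*(x)\ge\lambda(x)$. □

### 3.2 Growing the Tree

For a node $T$, the set $K(z,I(T),c)$ is the same for all $z\in T$. We denote it by $K(T,c)$. The *load* that $\mu$ puts on attribute $i$ is

$$\ell_i(\mu)=\sum_{y\in D}\mu(y)\,v_y(i).$$

It is an upper bound on the left side of (3), whatever the value of $z_i$. For $I\subseteq[n]$ we define the *potential*

$$\Phi_I(\mu)=\sum_{i\in I}\ell_i(\mu)+\sum_{i\notin I}\max\{\ell_i(\mu)-1,\,0\}.$$

This function is convex, and minimizing it over $K(T,c)$ is a linear program. For every objection $\mu$ and every $I$ we have

$$0\le\Phi_I(\mu)\le\sum_i\ell_i(\mu)\le Mb=ab+\tfrac12.\tag{5}$$

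The algorithm is given in Figure 1. It carries along the highest class $c$ that has not yet been excluded. It stops when no objection to $c$ remains. Otherwise it takes an objection of least potential. It splits on an untested attribute whose load exceeds 1, and it lowers $c$ if there is no such attribute.

```
tree(X):
    split(X, k-1)

split(T, c):
    if K(T,c) is empty then
        make T a leaf with class c
    else
        begin
            μ := a minimizer of Φ_I on K(T,c), where I = I(T);
            if some i ∉ I has ℓ_i(μ) > 1 then
                choose one such i;
                for j := 0 to n_i do split({z ∈ T : z_i = j}, c)
            else
                split(T, c-1)
        end
```

*Figure 1: The Packing Algorithm*

Every recursive call enlarges $I(T)$ or lowers $c$, and $K(T,0)$ is empty. So the algorithm terminates. Its analysis rests on two lemmas.

**Lemma 4** *The tree generated by the packing algorithm computes $\lambda^*$.*

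**Proof:** We claim that $\lambda^*\le c$ on $T$ in every call split$(T,c)$. This holds in the first call, and it passes from a node to its children. When the algorithm lowers $c$, it has found $\mu\in K(T,c)$ with $\ell_i(\mu)\le1$ for all $i\notin I(T)$. Then $\mu\in K(z,[n],c)$ for every $z\in T$, so $\lambda^*\le c-1$ on $T$ by (4). This proves the claim.

At a leaf with class $c$ we have $K(z,[n],c)\subseteq K(T,c)=\emptyset$ for all $z\in T$. So $\lambda^*\ge c$ on $T$ as well. □

The second lemma says that every split raises the least potential by a full unit, before the value of the attribute is even used.

**Lemma 5** *Let $\mu$ minimize $\Phi_I$ on a convex set $K$, and let $i\notin I$ satisfy $\ell_i(\mu)>1$. Then*

$$\Phi_{I\cup\{i\}}(\nu)\ge\Phi_I(\mu)+1\qquad\text{for all }\nu\in K.$$

**Proof:** The convex function $\Psi=\Phi_{I\cup\{i\}}-1$ coincides with $\Phi_I$ wherever $\ell_i\ge1$. Let $\nu\in K$ and put $\mu'=(1-\varepsilon)\mu+\varepsilon\nu$, where $\varepsilon\in(0,1)$ is so small that $\ell_i(\mu')\ge1$. Since $\mu'\in K$,

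$$\Phi_I(\mu)\le\Phi_I(\mu')=\Psi(\mu')\le(1-\varepsilon)\Psi(\mu)+\varepsilon\Psi(\nu)=(1-\varepsilon)\Phi_I(\mu)+\varepsilon\Psi(\nu).$$

Hence $\Psi(\nu)\ge\Phi_I(\mu)$. □

**Theorem 1** *For a dataset $\mathcal D$ with an $(a,b)$-weighting, the packing algorithm generates a monotone tree of depth at most $ab$ that extends $\mathcal D$.*

**Proof:** By Lemmas 3 and 4 only the depth remains to be bounded. We show that in every call split$(T,c)$,

$$\Phi_{I(T)}(\nu)\ge|I(T)|\qquad\text{for all }\nu\in K(T,c).\tag{6}$$

In the first call this follows from (5). Lowering $c$ preserves (6), because it can only shrink $K(T,c)$. Suppose that $T$ is split on $X_i$, and write $I=I(T)$. By Lemma 5 and (6),

$$\Phi_{I\cup\{i\}}(\nu)\ge|I|+1\qquad\text{for all }\nu\in K(T,c).\tag{7}$$

Each child $T'$ has $I(T')=I\cup\{i\}$ and $K(T',c)\subseteq K(T,c)$. So (6) holds for the children.

Whenever a split is made, $K(T,c)$ is nonempty. Then (7) and (5) give $|I|+1\le ab+\frac12$. Thus the children lie at depth at most $ab$. □

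As an illustration, take the corners of Table 1 with the weights of Lemma 2, so that $M=3.5$. The corners 122, 202 and 221 load the attributes $X_1$, $X_2$ and $X_3$ respectively. We follow the point 212. In the root the least potential is $0.5$. It is attained by the loads $(1,1,1.5)$, so we may split on $X_3$. In the child $X_3=2$ the least potential is $1.5$, attained by $(1.5,1,1)$, and we split on $X_1$. In the child $X_1=2$ it is $2.5$, attained by $(1,1.5,1)$, and we split on $X_2$. In the child $X_2=1$ all three loads would have to be at most 1. No objection remains, and we get a leaf with class 3.

**Remark 3.1** For Boolean attributes, two classes and the weights of Lemma 2, an objection is a fractional packing of the upper reasons of class 0. By duality, $\lambda^*(z)=1$ precisely when these reasons have a fractional hitting set of weight less than $M$ that uses only the ones of $z$. It is known that an optimal fractional hitting set for sets of size at most $b$ has support at most $b$ times its weight; see Fomin *et al.* [6]. That fact suggested the rule. It concerns a single known point, whereas the potential above bounds the number of tests needed for an unknown one.

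**Remark 3.2** The packing rule depends on $z_i$ only through the comparisons $y_i<z_i$ with $y\in D$. These divide any linearly ordered domain, finite or continuous, into at most $m+1$ intervals. A split can therefore be replaced by a binary search with tests of the form $X_i\le y_i$. This gives a binary tree for the same rule, of depth at most $ab\lceil\log_2(m+1)\rceil$.

### 3.3 From Corners to Trees

We can now answer the question of the Introduction.

**Theorem 2** *Let $a,b\ge1$.*

(i) *Every $(a,b)$-cornering is respected by a monotone tree of depth at most $ab$.*

(ii) *Some dataset with Boolean attributes and two classes has an $(a,b)$-cornering and $\delta(\mathcal D)=ab$.*

**Proof:** Part (i). Apply Theorem 1 to the dataset of Lemma 2.

Part (ii). We use the standard AND-OR example. Arrange $ab$ attributes in $a$ rows of length $b$. A point $x$ with exactly one 1 in each row gets class 1 and box $[x,1\cdots1]$. A point $y$ that is 0 on one row and 1 elsewhere gets class 0 and box $[0\cdots0,y]$. This is an $(a,b)$-cornering. The only monotone extension gives class 1 precisely when every row contains a 1.

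Answer each test by 0, except that the last untested entry of a row is answered by 1. As long as some entry is untested, both classes remain possible. So every tree for this rule has depth $ab$. □

For Boolean functions, part (i) is an interpolation theorem.

**Corollary 1** *Let $F$ be a positive DNF with terms of at most $a$ variables, and $G$ a positive CNF with clauses of at most $b$ variables. If $F\le G$, then some monotone function $f$ with $F\le f\le G$ has a decision tree of depth at most $ab$.*

**Proof:** Give class 1 to the least point satisfying each term, and class 0 to the greatest point falsifying each clause. Take boxes as in the proof of Theorem 2(ii). Since $F\le G$, they form an $(a,b)$-cornering. □

A family of subsets of $[n]$ is *intersecting* if any two members meet. It is *maximal* if no subset can be added, which is equivalent to its indicator function being monotone and self-dual. In the language of quorum systems, the minimal members of a maximal family form a nondominated coterie. The next corollary determines how much the sets must grow when a family is completed.

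**Corollary 2** *Every intersecting family of nonempty sets of size at most $r$ is contained in a maximal intersecting family whose minimal members have size at most $2r^2+1$. Membership in that family is decided by a tree of depth at most $2r^2+1$. The order $r^2$ is optimal, even for the size of the minimal members.*

**Proof:** Use the given sets both as the terms of $F$ and as the clauses of $G$. Then $F\le G$, and Corollary 1 gives a function $f$ of depth at most $r^2$. Its dual $f^d(z)=1-f(\bar z)$, where $\bar z$ is the complement of $z$, is monotone and has the same depth. It also lies between $F$ and $G$, as these are dual to each other. The majority of $f$, $f^d$ and $z_1$ is therefore monotone, self-dual and at least $F$. It has a tree of depth at most $2r^2+1$. All ones of a minimal true point must be tested on its path, which bounds their number.

For optimality we use a result of Pabbaraju [12, Corollary 1.5], which sharpens one of Balodis *et al.* [2]. For each $t\ge2$ there are an intersecting family of sets of size $O(t)$ and a 2-colouring of the ground set for which every monochromatic hitting set has size $\Omega(t^2)$. A maximal family containing this family contains one of the two colour classes. Hence it has a monochromatic minimal member, and that member meets all the given sets. □

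## 4 Induction of Monotone Decision Trees: Finding the Weights

Usually a dataset comes without reasons. We now compute a weighting that is good enough to compare with the optimal tree. We assume that at least two classes occur, since otherwise one leaf suffices.

**Definition 4** For a monotone dataset $\mathcal D$, let $\rho(\mathcal D)$ be the least integer $\rho$ for which there are vectors $w_x\in[0,1]^n$, $x\in D$, with $\sum_iw_x(i)\le\rho$ and

$$\sum_{i:\,x_i>y_i}\min\{w_x(i),w_y(i)\}\ge1\qquad\text{whenever }\lambda(x)>\lambda(y).\tag{8}$$

With an auxiliary variable for each minimum, $\rho$ and the vectors $w_x$ are found by linear programming. Condition (8) is an ordered form of the classical adversary bound of Laplante and Magniez [10]. Its integer solutions resemble the 2-hop labels of Cohen *et al.* [5]. To turn the minima in (8) into the products in (1) we use randomized rounding, made deterministic by the method of Raghavan [16].

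**Lemma 6** *Let $\rho=\rho(\mathcal D)$ and $L=\lceil\log_2m\rceil$. A $(10L\rho,\,10\rho)$-weighting of $\mathcal D$ can be computed in polynomial time.*

**Proof:** Choose $\theta_{ij}$ independently and uniformly from $(0,1]$, for $i\in[n]$ and $j\in[5L]$. Put

$$u_x(i)=|\{j:\theta_{ij}\le w_x(i)\}|,\qquad U_x=\sum_iu_x(i),\qquad Z_{xy}=\sum_{i:\,x_i>y_i}\min\{u_x(i),u_y(i)\}.$$

The minimum in $Z_{xy}$ counts the $j$ with $\theta_{ij}\le\min\{w_x(i),w_y(i)\}$. So $U_x$ and $Z_{xy}$ are each a sum of independent 0-1 variables. We have $\mathbb E\,U_x\le5L\rho$, and by (8) we have $\mathbb E\,Z_{xy}\ge5L$ when $\lambda(x)>\lambda(y)$. Consider

$$P=\sum_x2^{\,U_x-10L\rho}+\sum_{\lambda(x)>\lambda(y)}2^{\,L-Z_{xy}}.$$

A 0-1 variable $B$ with mean $\pi$ satisfies $\mathbb E\,2^B\le e^{\pi}$ and $\mathbb E\,2^{-B}\le e^{-\pi/2}$. Hence the terms of the first sum have expectation at most $(e^5/2^{10})^{L\rho}$, and those of the second at most $(2e^{-5/2})^L$. Both bounds are at most $4^{-L}\le m^{-2}$. There are at most $m(m+1)/2<m^2$ terms, so $\mathbb E\,P<1$.

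Now fix the $\theta_{ij}$ one at a time, without increasing the conditional expectation of $P$. Only the position of $\theta_{ij}$ among the numbers $w_x(i)$ matters, so at most $m+1$ choices have to be compared. The conditional expectation of each term is a product of explicit rational numbers. Thus we reach an outcome with $P<1$ in polynomial time.

In this outcome $U_x<10L\rho$ for all $x$, and $Z_{xy}>L$ whenever $\lambda(x)>\lambda(y)$. Put $v_x=u_x/L$. The product of two nonnegative integers is at least their minimum. So the left side of (1) is at least $Z_{xy}/L>1$. □

**Theorem 3** *For a monotone dataset with $m$ examples,*

$$\rho(\mathcal D)\le\delta(\mathcal D)\le100\,\rho(\mathcal D)^2\lceil\log_2m\rceil.$$

*A monotone tree that extends $\mathcal D$ and has depth at most $100\,\delta(\mathcal D)^2\lceil\log_2m\rceil$ can be generated deterministically in polynomial time per node. The path and the class of any given point can be computed in polynomial time, without generating the rest of the tree.*

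**Proof:** Take an optimal tree, and let $w_x$ be the indicator vector of the attributes tested on the path of $x$. Lemma 1(ii) gives (8), so $\rho\le\delta$. For the upper bounds, run the packing algorithm with the weighting of Lemma 6 and apply Theorem 1. Each call solves one linear program of polynomial size. A single path involves at most $n+k$ calls, and none of them depends on other branches of the tree. □

**Remark 4.1** The logarithm cannot be removed from the displayed inequality. For even $n$, give class 1 to $1\cdots1$ and class 0 to all Boolean points with $n/2$ ones. The constant weights $2/n$ show that $\rho\le2$. The path of $1\cdots1$ must test a zero of every other example, so $\delta>n/2$, while $m\le2^n$.

**Remark 4.2** More generally, if $1\cdots1$ is the only example of class 1, then $\delta$ is the size of a smallest hitting set for the zero sets of the other examples. The path of $1\cdots1$ in any tree that extends the data is such a hitting set. Unless FPT = W[1], no polynomial-time algorithm always finds a hitting set whose size is bounded by a computable function of the optimum [9]. Under that assumption, the guarantee of Theorem 3 cannot be replaced by a computable function of $\delta$ alone.

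## 5 Comparison with Other Methods

In this section all attributes are Boolean and there are two classes.

### 5.1 The Local and Global Algorithms

We recall the algorithms of [13]. The *local* algorithms generate trees for $\lambda_{\min}$ or $\lambda_{\max}$. The *global* algorithms grow a tree depth first from the root, taking the lower child first. On entering a node $[p,q]$ they add $p$ to the current dataset with class $\lambda_{\max}(p)$, and then $q$ with class $\lambda_{\min}(q)$, unless these points are already present. Both classes are computed from the current dataset, which remains monotone. The node becomes a leaf if $p$ and $q$ have the same class. In a variant, all this is done only at *homogeneous* nodes, in which all current examples have the same class.

These algorithms leave the splitting rule almost free. We show that no choice of it gives a guarantee like that of Theorem 3. The cause is that the global algorithms cannot postpone a leaf.

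**Lemma 7** *Suppose that a global algorithm enters a node $[p,q]$, and that $p$ lies below no original example of class 0. Then the node becomes a leaf.*

**Proof:** A lower corner is added with class 0 only if it lies below a current example of class 0. If an upper corner is added with class 0, then by monotonicity all current examples in its node have class 0, and that node becomes a leaf at once. By induction, whenever a node is entered, every current example of class 0 lies below an original one or below the upper corner of a finished leaf.

A finished leaf and the present node were separated by a split on some $X_i$, with the leaf on the side $X_i=0$ and the present node on the side $X_i=1$. So $p$ is not below the upper corner of that leaf. It follows that $p$ is below no current example of class 0. Hence the node is homogeneous, and both $p$ and $q$ have or receive class 1. □

**Lemma 8** *Suppose that a rule, after some attributes are fixed, becomes a function of a $J\times s$ array that is 1 whenever a row is all ones and 0 whenever a column is all zeros. Then every tree for the rule has depth at least $J$ and at least $2^{\min\{J,s\}}$ leaves.*

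**Proof:** Fixing attributes increases neither the depth nor the number of leaves. In the restricted tree, a path to class 0 tests an entry of every row, and a path to class 1 tests an entry of every column. There is a path to class 0, and all leaves have depth at least $\min\{J,s\}$. □

**Theorem 4** *There are two infinite families of monotone datasets, with $m$ examples and $O(m)$ attributes, on which every tree $\mathcal T$ generated by a local or global algorithm, under any splitting rule, behaves as follows.*

(i) *In the first family $\delta(\mathcal D)=O(\log m)$, but $\mathcal T$ has depth $\Omega(\sqrt m)$.*

(ii) *In the second family some monotone tree with $O(m^2)$ leaves extends the data, but $\mathcal T$ has $2^{\Omega(m^{1/4})}$ leaves.*

**Proof:** a) *The dataset.* Let $t,s\ge1$. Let $W$ be the set of words in $\{0,1\}^{2t}$ with exactly $t$ ones, and put $N=|W|$. A point consists of two words $\alpha,\beta\in\{0,1\}^{2t}$ and two Boolean $W\times[s]$ arrays $R,S$. The examples are the following.

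- For $A,B\in W$, the example $x_{AB}$ of class 1 has $\alpha=A$ and $\beta=B$. Row $A$ of $R$ and row $B$ of $S$ are all ones, and all other array entries are 0.
- For $A\in W$ and $h,h'\in[s]$ there are two examples of class 0, with $(\alpha,\beta)=(A,1\cdots1)$ and $(\alpha,\beta)=(1\cdots1,A)$. In both, column $h$ of $R$ and column $h'$ of $S$ are all zeros, and all other array entries are 1.

Thus $m=N^2+2Ns^2$ and $n=4t+2Ns$. Note that a point with a row of ones in $R$ or in $S$ lies below no example of class 0.

b) *A small tree.* We use a version of Wegener's monotone address function [20]. Let $g(\alpha,R)$ be 0 if $\alpha$ has fewer than $t$ ones, 1 if it has more, and the conjunction of row $\alpha$ of $R$ otherwise. The rule $g(\alpha,R)\wedge g(\beta,S)$ is monotone and extends the data. To evaluate $g$, read the word and then, if necessary, the row up to its first zero. This gives a tree for the rule with depth at most $4t+2s$ and at most $16^t(s+1)^2$ leaves.

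c) *The generated trees.* We show that Lemma 8 applies to $\lambda_{\mathcal T}$ with $J\ge N/(2s)$. For $\lambda_{\min}$, set $\alpha$, $\beta$ and $R$ to all ones. The remaining function is 1 precisely when $S$ has a row of ones, so we may take $J=N$.

For the other algorithms we claim that each $x_{AB}$ keeps class 1 when a suitable one of its $2s$ array ones is changed to 0. For $\lambda_{\max}$ any of them will do, since a row of ones remains. For a global algorithm, consider the lower corner of the leaf of $x_{AB}$. If it contained all $2s$ array ones, the lower corner of the parent would contain all but at most one of them, and hence a row of ones. By Lemma 7 the parent would have been a leaf. So one of these entries is not tested on the path of $x_{AB}$, and the claim follows.

By symmetry, assume that the entry lies in $R$ for at least $N^2/2$ pairs $(A,B)$. Since $R$ has $Ns$ entries, one entry $(A,h)$ serves for a set $W'$ of at least $N/(2s)$ words $B$. Fix $\alpha=A$ and $\beta=1\cdots1$. Set column $h$ of $R$ to 0 and the rest of $R$ to 1, and set the rows of $S$ outside $W'$ to 0. What remains is a $W'\times[s]$ array. If its row $B$ is all ones, the point lies above the altered $x_{AB}$ and has class 1. If a column is all zeros, the point lies below an example of class 0. So Lemma 8 applies.

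d) *The parameters.* We have $4^t/(2t+1)\le N\le4^t$. For part (i) take $s=1$. For part (ii) take $s=\lfloor\sqrt{N/2}\rfloor$, so that $N/(2s)\ge s$ and $16^t(s+1)^2=O(t^2N^3)$. In both cases $m=\Theta(N^2)$, and the assertions follow from b) and c). □

On the first family, the algorithm of Theorem 3 generates a tree of depth $O(\log^3m)$.

### 5.2 Repairing a Tree

It is suggested in [13] that one may first grow an ordinary tree and then make it monotone. One might hope to prove Theorem 2 in this way, starting from the classical tree of depth $ab$. That tree is even *quasi-monotone* [14], which means that its rule lies between $\lambda_{\min}$ and $\lambda_{\max}$. The following proposition shows that this property is not enough. Its proof adapts the counting used in lower bounds for local monotonicity filters [17, 1].

**Proposition 1** *For every $t\ge1$, some monotone dataset has a quasi-monotone tree of depth $6t+1$, while $\delta(\mathcal D)\ge(64/27)^t/(8t+2)$.*

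**Proof:** A point consists of a set $\alpha\subseteq[6t]$, coded by $6t$ bits, and a bit $Y_E$ for each $E\subseteq[6t]$. For each set $A$ of size $2t$, take an example of class 1 with $\alpha=A$, and with $Y_E=1$ precisely when $E\supseteq A$. For each set $B$ of size $4t$, take an example of class 0 with $\alpha=B$, and with $Y_E=0$ precisely when $E\subseteq B$. The tree that reads $\alpha$ and returns $Y_\alpha$ gives 1 above every example of class 1, and 0 below every example of class 0. So the dataset is monotone and this tree is quasi-monotone.

Consider a monotone tree of depth $d$ that extends the data. By Lemma 1(ii), for each of the $\binom{6t}{2t}\binom{4t}{2t}$ pairs $A\subseteq B$, both paths test some $Y_E$ with $A\subseteq E\subseteq B$. We count the pairs with $|E|\le3t$ by choosing $B$, then $E$ on its path, and then $A\subseteq E$. There are at most $\binom{6t}{2t}\,d\binom{3t}{t}$ of them. The same bound holds for $|E|>3t$, by choosing $A$, then $E$, and then the complement of $B$. Hence $2d\binom{3t}{t}\ge\binom{4t}{2t}$. Now use $\binom{4t}{2t}\ge16^t/(4t+1)$ and $\binom{3t}{t}\le(27/4)^t$. □

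## 6 Conclusion and further remarks

We have shown that consistent reasons of lengths $a$ and $b$ can always be completed to a monotone decision tree of depth $ab$, and that no smaller depth suffices in general. In particular, the least $d$ for which a dataset with at least two classes has a $(d,d)$-cornering satisfies $d\le\delta(\mathcal D)\le d^2$. When no reasons are given, linear programming leads to a tree of depth $O(\delta^2\log m)$.

Our upper bounds concern depth. They limit the number of leaves only through the depth, and we have not tested the algorithm on practical data. We also leave open whether $\delta(\mathcal D)\le\rho(\mathcal D)\,(\log m)^{O(1)}$. The dataset of Theorem 2(ii) does not exclude this, because it has more than $b^a$ examples. A constructive proof would approximate the optimal depth within a polylogarithmic factor.
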